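# The Cost of Surrogate Covariances in Distributionally Robust Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies order reduction of stable, discrete-time linear systems with $m$ inputs, driven by zero-mean i.i.d. noise whose law lies in a Wasserstein ball around a Gaussian. The method of Liu, Kawano, Dou and Cao replaces the ball by one surrogate covariance and then solves a nominal problem. We determine how well such a design can perform when the nominal problem is solved to global optimality. For every ball, the best guarantee valid for all systems and orders is an explicit factor $\delta\le m$, even if the positive definite surrogate is tuned to the system. The surrogate of the original method has no finite guarantee that is uniform over balls, already for $m=2$. If up to $s\le r$ states may be added to the target order $r$, a system-dependent surrogate exists that loses only $O\big(\frac r{s+1}\log^5(2r)\big)$. When the squared radius is at least the nominal input power, we prove a lower bound of order $\min\{m,\sqrt r,\frac r{s+1}\}$, and one of order $\min\{m,r\}$ for system-independent surrogates. For the same radii, a pure delay shows that the obstruction at order $r$ persists for nearly optimal nominal solutions.

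## I. Introduction

A reduced model is usually fitted to one input distribution and then used under others. Distributionally robust model order reduction asks for the model whose worst mean-square error over a set of distributions is smallest. The error depends on the distribution only through its covariance. It is therefore natural to select one covariance and apply ordinary $H_2$ reduction. The question is how much this shortcut must lose.

*Literature review:* Liu, Kawano, Dou and Cao [1] formulated the problem for a Wasserstein ball. Their nested method first inflates the nominal covariance $\bar Q$ to $\bar Q+\beta^\star I$, and then reduces the system for that covariance. It is not compared with the best robust model.

In neighboring problems, one distribution suffices. The Wasserstein-robust LQG controller is optimal for a least favorable Gaussian law [2]. Wasserstein-robust PCA with Euclidean cost returns the nominal subspace [3].

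Guarantees for a single representative scenario are known in robust optimization [4], [5], and our Theorem 3.2(a) uses the same sandwich argument. Limits of weighted sums in general multiobjective problems are studied in [6]. Examples there may prescribe the feasible set, whereas here it consists of all stable models of a given order. Lower bounds for scalar $H_2$ approximation appear in [7], but with one input the choice of covariance plays no role.

Our upper bound with additional states draws on three known ideas: the link between Hankel rank and time-frequency sparsity [8], a resolvent estimate of Davies and Simon [9], and a self-consistent choice of weights in the spirit of Lewis [10].

*Contribution:* We find the exact worst-case loss of surrogate designs for every ball. The lower bound holds for all positive definite covariances simultaneously, so it also covers schemes that search over covariances and return a nominal optimizer. We then show that a fixed fraction of additional states brings the loss down to a power of $\log r$. This is an existence result, without an efficient algorithm. For large balls, it requires a surrogate that depends on the system, and its rate in $s$ is sharp up to logarithms when $s+1\ge\sqrt r$ and $m\ge r/(s+1)$.

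*Organization:* Section II formulates the problem. Section III contains the main results, and Section IV treats the delay example. Section V concludes. The longer proofs are in the appendices.

*Notation:* We write $|\cdot|$ for vector norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Real and complex adjoints are denoted by $^\top$ and $^*$. On $\mathcal H=\ell^2(\mathbb N_0;\mathbb R^p)$, $S$ is the forward shift and $P_K$ is the orthogonal projection onto a subspace $K$. A matrix sequence $(X_t)$ has transform $X(\xi)=\sum_tX_t\xi^t$. Integrals over the unit circle $\mathbb T$ use normalized measure.

## II. Model order reduction with a surrogate covariance

Consider the asymptotically stable system
$$\Sigma:\quad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$
with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The inputs are i.i.d. with zero mean, and their law is within 2-Wasserstein distance $\rho>0$ of $\mathcal N(0,\bar Q)$. The possible covariances form the Gelbrich ball $\mathcal Q$, which is convex and compact [1], [11].

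The response of $\Sigma$ is the map $F:\mathbb R^m\to\mathcal H$, $Fv=(CA^tBv)_{t\ge0}$. A *model* is a real, asymptotically stable system of the same form. If its response is $\hat F$, its *error Gramian* is $D=(F-\hat F)^\top(F-\hat F)$. Under input covariance $Q$,
$$\lim_{t\to\infty}\mathbb E|y_t-\hat y_t|^2=\operatorname{Tr}(QD).$$
The robust error and its optimal value are
$$J(D)=\max_{Q\in\mathcal Q}\operatorname{Tr}(QD),\qquad \gamma_r=\inf_{\text{order}\le r}J(D).$$

For $Q\succ0$, a model is *$(Q,k)$-optimal* if it minimizes $\operatorname{Tr}(QD)$ among models of order at most $k$. Such a model exists, since best stable $H_2$ approximants of bounded McMillan degree exist [12]. The surrogate $Q$ need not belong to $\mathcal Q$.

**Problem 2.1.** For integers $r\ge1$ and $0\le s\le r$, and for $\gamma_r>0$, define the loss
$$\mathcal L(\Sigma;r,s)=\inf\frac{J(D)}{\gamma_r},$$
where the infimum runs over all $Q\succ0$, all $r\le k\le r+s$ and all $(Q,k)$-optimal models. How large can $\mathcal L$ be?

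This formulation grants the second step of [1] an exact solver. Some replacement is necessary, because constraint (4b) of [1] is infeasible as printed. Its blocks satisfy $\Psi_2=\Psi_3$, so its quadratic form at $(v,-v)$ equals $v^\top A(P_{1,\mathcal D}-Z_{\mathcal D})A^\top v\ge0$.

Two standard facts are used throughout.

**Lemma 2.2.** For $D\succeq0$,
$$\max\{\operatorname{Tr}(\bar QD),\rho^2\|D\|\}\le J(D)\le\Big(\sqrt{\operatorname{Tr}(\bar QD)}+\rho\|D\|^{1/2}\Big)^2,$$
with equality on the right when $D$ has rank one. In particular,
$$\rho^2\ge\operatorname{Tr}\bar Q\quad\Longrightarrow\quad\rho^2\|D\|\le J(D)\le4\rho^2\|D\|.\tag{1}$$

*Proof.* Couple $u$ with $\bar u\sim\mathcal N(0,\bar Q)$ so that $\mathbb E|u-\bar u|^2\le\rho^2$. Minkowski's inequality gives the upper bound. For $D=vv^\top$ with $|v|=1$, it is attained by $u=\bar u+\rho gv$. Here $g$ is $v^\top\bar u$ scaled to unit variance, or an independent standard Gaussian if $v^\top\bar Qv=0$. The lower bound follows from this case, monotonicity of $J$, and $\bar Q\in\mathcal Q$. ∎

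Call a finite-dimensional subspace $K\subset\mathcal H$ *invariant* if $S^\top K\subset K$, and put $D_K=F^\top(I-P_K)F$.

**Lemma 2.3.**

(a) If $K$ is invariant, $P_KF$ is the response of a model of order $\dim K$. Every model of order at most $k$ satisfies $D\succeq D_K$ for some invariant $K$ with $\dim K\le k$. Equality holds for $(Q,k)$-optimal models.

(b) For invariant $K$, there is an isometry $W:\mathbb R^p\to\mathcal H$ whose shifts $S^tW$ have orthogonal ranges and satisfy
$$I-P_K=\sum_{t\ge0}S^tWW^\top(S^\top)^t.$$
Consequently, $S(I-P_K)S^\top\preceq I-P_K$, and $W(\xi)$ is unitary almost everywhere.

*Proof.* (a) The restriction $S^\top|_K$ is a stable state matrix for $P_KF$. Conversely, let $K$ be the space of free responses of a model. Then $D=D_K+(P_KF-\hat F)^\top(P_KF-\hat F)$.

(b) Apply the Wold decomposition to $S|_{K^\perp}$. Its wandering space $K^\perp\ominus SK^\perp$ has dimension $p$. ∎

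## III. Main results

We first solve Problem 2.1 without additional states, in the worst case over systems and orders. We then quantify the benefit of additional states.

### A. Reduction to the Prescribed Order

**Definition 3.1.** The *domination index* $\delta$ of the ball is the least number for which some $Q_\star\in\mathcal Q$ satisfies $Q\preceq\delta Q_\star$ for all $Q\in\mathcal Q$.

Necessarily $Q_\star\succ0$. If $Q_0$ maximizes $\log\det$ on $\mathcal Q$, first-order optimality gives $\operatorname{Tr}(Q_0^{-1}Q)\le m$ on $\mathcal Q$. Hence $\delta\le m$.

For $\bar Q=\sigma^2I$, averaging over rotations shows that $Q_\star$ can be taken to be the largest multiple of $I$ in $\mathcal Q$. Thus
$$\delta=\Big(\frac{\sigma+\rho}{\sigma+\rho/\sqrt m}\Big)^2,$$
which tends to $m$ as $\rho/\sigma\to\infty$.

**Theorem 3.2.** For every $\bar Q\succeq0$ and $\rho>0$,
$$\sup_{\Sigma,\,r}\mathcal L(\Sigma;r,0)=\delta.$$
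More precisely:

(a) For every system and every $r$, each $(Q_\star,r)$-optimal model satisfies $J(D)\le\delta\gamma_r$.

(b) For every $\varepsilon>0$, there are an order $r$ and a single-output system with diagonal $A$ and $\gamma_r>0$ such that, for every $Q\succ0$, each $(Q,r)$-optimal model satisfies $J(D)\ge(\delta-\varepsilon)\gamma_r$.

Part (b) rests on the next construction. A robust model can spread its discarded modes over several input directions, while every nominal optimizer concentrates them in one.

**Lemma 3.3.** Let $v_1,\dots,v_N\in\mathbb R^m$ be nonzero, let $n_1,\dots,n_N$ be positive integers with sum $n$, and let $\varepsilon>0$. There is a single-output system of order $n$ with diagonal $A$ such that, for every $1\le\ell\le\min_in_i$:

(a) For all nonnegative integers $\ell_i$ with sum $\ell$, some model of order $n-\ell$ has $D\preceq(1+\varepsilon)\sum_i\ell_iv_iv_i^\top$.

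(b) For every $Q\succ0$, each $(Q,n-\ell)$-optimal model has $D\succeq(1-\varepsilon)\ell\,v_iv_i^\top$ for some $i$.

*Proof.* See Appendix I. ∎

*Proof of Theorem 3.2.* (a) If $D'$ belongs to any model of order at most $r$, then
$$J(D)\le\delta\operatorname{Tr}(Q_\star D)\le\delta\operatorname{Tr}(Q_\star D')\le\delta J(D').$$

(b) The set $\mathcal V=\{vv^\top:J(vv^\top)=1\}$ is compact. By Definition 3.1 and the minimax theorem,
$$\frac1\delta=\max_{Q\in\mathcal Q}\min_{X\in\mathcal V}\operatorname{Tr}(QX)=\min_{X\in\operatorname{conv}\mathcal V}J(X).$$
Write a minimizer as a convex combination $\sum_{i=1}^N\pi_iv_iv_i^\top$ of points of $\mathcal V$. Repeating a point if necessary, assume $N\ge2$.

Choose integers $\ell_i\ge0$ with sum $\ell\ge1$ so that $J(\sum_i\ell_iv_iv_i^\top)\le(1+\varepsilon)\ell/\delta$. Apply Lemma 3.3 with all $n_i=\ell$, and put $r=(N-1)\ell$. Then $\gamma_r\le(1+\varepsilon)^2\ell/\delta$, while every nominal optimizer has $J(D)\ge(1-\varepsilon)\ell$. Together with (a), this also shows $\gamma_r>0$. Let $\varepsilon\to0$. ∎

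The lower bound also limits the *certificates* of the approach in [1], whatever solver is used. Suppose $Q$ dominates every matrix in $\mathcal Q$, and let $D_0$ belong to a $(Q,r)$-optimal model. On the system in (b), every model of order $r$ then satisfies
$$\operatorname{Tr}(QD)\ge\operatorname{Tr}(QD_0)\ge J(D_0)\ge(\delta-\varepsilon)\gamma_r.$$

The surrogate of [1], which uses $\beta^\star=\max_{Q\in\mathcal Q}\operatorname{Tr}(Q-\bar Q)$, can lose far more than $\delta$.

**Example 3.4.** Let $\sigma>1$, $\rho=1$, $r=1$, and
$$\bar Q=\operatorname{diag}(\sigma^2,1),\quad A=0,\quad B=I_2,\quad C=\operatorname{diag}(\sigma^{-1/2},1).$$
Since $\operatorname{diag}((\sigma+1)^2,1)\in\mathcal Q$, we have $\beta^\star>\sigma$. Hence $(\sigma^2+\beta^\star)/\sigma<1+\beta^\star$.

A first-order model has a response of rank at most one. By the Eckart–Young theorem, the $(\bar Q+\beta^\star I,1)$-optimal model discards the first channel, and so has $J\ge\sigma$. Discarding the second channel gives $J=4$. The loss is at least $\sigma/4$, although $\delta\le2$.

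### B. Reduction with Additional States

A few additional states do not remove the obstruction. If the surrogate ignores the system, neither does doubling the order.

**Theorem 3.5.** Let $\rho^2\ge\operatorname{Tr}\bar Q$, $r\ge1$ and $0\le s\le r$.

(a) Some single-output system satisfies
$$\mathcal L(\Sigma;r,s)\ge\frac1{65}\min\Big\{m,\sqrt r,\frac r{s+1}\Big\}.$$

(b) For each fixed $Q\succ0$, there is a single-output system with $\gamma_r>0$ on which every $(Q,k)$-optimal model with $r\le k\le2r$ has $J(D)\ge\frac1{25}\min\{m,r\}\,\gamma_r$.

*Proof.* See Appendix II. ∎

The numerical example of [1] satisfies this condition on the radius. The next theorem needs no such condition, and its constant is independent of all dimensions and of the pole locations.

**Theorem 3.6.** There is an absolute constant $c$ with the following property. For every ball, every system, and all $r\ge1$ and $0\le s\le r$, there exist $Q\succ0$ and $k\in\{r,\dots,r+s\}$ such that every $(Q,k)$-optimal model satisfies
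$$J(D)\le c\,\frac r{s+1}\log^5(2r)\,\gamma_r.$$

*Proof.* See Appendix III. ∎

**Corollary 3.7.** Let $\rho^2\ge\operatorname{Tr}\bar Q$ and $0\le s\le r$. If $s+1\ge\sqrt r$ or $m\le\sqrt r$, then
$$\frac1{65}\min\Big\{m,\frac r{s+1}\Big\}\le\sup_\Sigma\mathcal L(\Sigma;r,s)\le\min\Big\{m,\frac{c\,r\log^5(2r)}{s+1}\Big\}.$$

*Proof.* Combine Theorems 3.2(a), 3.5(a) and 3.6. ∎

## IV. A delay-line example

The systems in Lemma 3.3 have widely separated time scales and nearly tied nominal costs. Neither feature is needed for a loss of order $m$.

**Theorem 4.1.** Let $m\ge2$, let $\Sigma$ be the $m$-channel delay $y_t=u_{t-m}$, and let $r=m^2-m$.

(a) Some model of order at most $r$ has $\|D\|\le3.2/m$.

(b) Let $Q\succ0$ and $\varepsilon\ge0$. If a model of order at most $r$ minimizes $\operatorname{Tr}(QD)$ to within a factor $1+\varepsilon$, then $\|D\|\ge1/(4+16m\varepsilon)$. If $\varepsilon=0$, then $D$ is a rank-one orthogonal projection.

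Hence, when $\rho^2\ge\operatorname{Tr}\bar Q$, every model in (b) satisfies
$$J(D)\ge\frac{m}{52(1+4m\varepsilon)}\,\gamma_r.$$

*Proof.* See Appendix IV. ∎

Whatever covariance is chosen, an optimal model gives up one input direction entirely. The model in (a) removes one state from each channel.

## V. Conclusion

At the prescribed order, the nested design of [1] with an exact nominal solver can be improved to the factor $\delta$ and no further. Tuning the covariance to the system does not improve this worst-case factor. With a fixed fraction of additional states, tuning reduces the loss to a power of $\log r$.

Three questions remain open: the rate when $s+1<\sqrt r<m$, the necessity of the logarithms, and the efficient computation of the surrogate in Theorem 3.6.

## Appendix I: Proof of Lemma 3.3

Index the modes by a set of positive integers consisting of $N$ runs of consecutive numbers. The runs have lengths $n_1,\dots,n_N$, with one unused integer between successive runs. For a large parameter $\theta$, put
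$$a_\nu=\tanh(\nu\theta),\qquad\phi_\nu=\big(\sqrt{1-a_\nu^2}\,a_\nu^t\big)_{t\ge0},\qquad F=\sum_\nu\phi_\nu b_\nu^\top.$$
This is the response of a single-output system with $A=\operatorname{diag}(a_\nu)$.

The Gram matrix of the $\phi_\nu$ is $\Gamma_{\nu\nu'}=1/\cosh((\nu-\nu')\theta)$. With $\eta=1/\cosh\theta$, its entries are $1$ on the diagonal, $\eta$ for $|\nu-\nu'|=1$, and at most $\eta^2$ elsewhere. All $O(\cdot)$ constants below depend only on $n$.

*Step 1: bounds for arbitrary $b_\nu$ and $1\le\ell\le n$.* Deleting the modes in a set $T$ gives
$$D=\sum_{\nu,\nu'\in T}\Gamma_{\nu\nu'}b_\nu b_{\nu'}^\top\preceq(1+O(\eta))\sum_{\nu\in T}b_\nu b_\nu^\top.\tag{2}$$

Conversely, let $K$ be invariant with $\dim K\le n-\ell$. Let $Y$ be the Gram matrix of the vectors $(I-P_K)\phi_\nu$, and put $y_\nu=Y_{\nu\nu}\le1$. Since $S^\top\phi_\nu=a_\nu\phi_\nu$, Lemma 2.3(b) shows that the matrix $((1-a_\nu a_{\nu'})Y_{\nu\nu'})$ is positive semidefinite. Its $2\times2$ minors give
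$$|Y_{\nu\nu'}|\le\Gamma_{\nu\nu'}\sqrt{y_\nu y_{\nu'}}.\tag{3}$$

The matrix $\Gamma-Y$ is the Gram matrix of the $P_K\phi_\nu$, so its rank is at most $n-\ell$. It equals $\operatorname{diag}(1-y_\nu)+O(\eta)$. Let $T$ index the $\ell$ largest $y_\nu$. By Weyl's inequality, $y_\nu=1-O(\eta)$ on $T$. By (3), $Y\succeq(1-O(\eta))\operatorname{diag}(y_\nu)$. Therefore
$$D_K\succeq(1-O(\eta))\sum_{\nu\in T}b_\nu b_\nu^\top.\tag{4}$$

*Step 2: optimality forces $T$ into one run.* Set $b_\nu=(-1)^\nu v_i$ on the $i$-th run. Part (a) follows from (2).

Given $Q\succ0$, scale it so that $\min_iv_i^\top Qv_i=1$. Deleting $\ell$ consecutive modes from a minimizing run costs at most
$$\ell-2\eta(\ell-1)+O(\eta^2).\tag{5}$$
Let $K$ be optimal, take $T$ as in Step 1, and put $x_\nu=y_\nu b_\nu^\top Qb_\nu\ge y_\nu$. By (3) and Cauchy–Schwarz,
$$\operatorname{Tr}(QD_K)\ge\sum_\nu x_\nu-\sum_{\nu\ne\nu'}\Gamma_{\nu\nu'}\sqrt{x_\nu x_{\nu'}}.\tag{6}$$
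The right side is at least $(1-O(\eta))\sum_\nu x_\nu$, so (5) gives $\sum_\nu x_\nu\le\ell+O(\eta)$. It follows that $x_\nu=1+O(\eta)$ on $T$ and that $\bar x:=\sum_{\nu\notin T}x_\nu=O(\eta)$.

The principal block of $\Gamma-Y$ outside $T$ is thus $I+O(\eta)$, and it has size $n-\ell$. By the rank bound, its Schur complement vanishes. The off-diagonal blocks are $O(\eta)$, so $1-y_\nu=O(\eta^2)$ on $T$.

Let $j$ be the number of pairs $\{\nu,\nu+1\}\subset T$. Then (6) yields
$$\operatorname{Tr}(QD_K)\ge\ell-2\eta j+\bar x-O(\eta)\sqrt{\bar x}-O(\eta^2)\ge\ell-2\eta j-O(\eta^2).$$
Comparison with (5) forces $j\ge\ell-1$ once $\eta$ is below a threshold independent of $Q$. Hence $T$ consists of consecutive integers and lies in one run. Part (b) follows from (4). ∎

## Appendix II: Proof of Theorem 3.5

(a) Put
$$N=\max\Big\{1,\Big\lfloor\min\Big\{m,\sqrt r,\frac r{2s+2}\Big\}\Big\rfloor\Big\},\qquad\ell_0=\max\{N,2s\}.$$
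Then $(N-1)\ell_0\le r$, so $n=r+\ell_0$ is a sum of $N$ integers $n_i\ge\ell_0$. Apply Lemma 3.3 with orthonormal $v_i$.

Spreading $\ell_0$ deletions evenly and using (1) gives $\gamma_r\le8(1+\varepsilon)\rho^2\ell_0/N$. For $r\le k\le r+s$, we have $\ell_0/2\le n-k\le\ell_0$. Every $(Q,k)$-optimal model therefore has $J(D)\ge(1-\varepsilon)\rho^2\ell_0/2$. Since $N\ge\frac14\min\{m,\sqrt r,r/(s+1)\}$, a small $\varepsilon$ gives the claim.

(b) Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $Q$, with $v_1$ belonging to the smallest eigenvalue. Use Step 1 of Appendix I with $3r$ modes. Give $r$ *light* modes the vector $v_1$, and distribute the other $2r$ modes evenly among the vectors $\sqrt2v_i$.

Keeping only the light modes gives $\gamma_r\le(8+O(\eta))\rho^2\lceil2r/m\rceil$.

Now take a $(Q,k)$-optimal model with $r\le k\le2r$. For fixed $Q$ and small $\eta$, (2) and (4) show that its set $T$ minimizes $\sum_{\nu\in T}b_\nu^\top Qb_\nu$ among sets of size $3r-k\ge r$. Thus $T$ contains all light modes, and $J(D)\ge(1-O(\eta))\rho^2r$. Finally, $r/\lceil2r/m\rceil\ge\min\{m,r\}/3$.

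In both parts, $\gamma_r>0$ follows from Theorem 3.2(a). ∎

## Appendix III: Proof of Theorem 3.6

We choose the order so that further states give only a small nominal gain. This bounds every time-frequency coefficient of the residual. We then choose the covariance so that these bounds control every input direction.

Write $a\lesssim b$ for an inequality up to an absolute constant, and put $q=\lceil\log_2(4r)\rceil\ge2$.

If $\gamma_r=0$, Theorem 3.2(a) applies. Otherwise, scale $F$ so that $\rho^2=2\gamma_r$. Choose an invariant $K_*$ with $\dim K_*\le r$ and $J(D_{K_*})\le\rho^2$. Write
$$F=G+E,\qquad G=P_{K_*}F.$$
By Lemma 2.2, $\|E\|\le1$ and $\operatorname{Tr}(\bar QD_{K_*})\le\rho^2$.

The space $V=(\ker G)^\perp$ has dimension at most $r$. Let $\mathcal U$ be the set of $U\succeq0$ with range in $V$ and $\operatorname{Tr}U\le r$. The surrogate will be
$$Q=H+r\rho^{-2}\bar Q,\qquad H=I+U,$$
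with $U\in\mathcal U$ fixed in Step 5.

### Step 1: Choice of the order

Let $e(k)$ be the optimal nominal cost at order $k\ge r$, attained by $K$. The matrix $D_{K_*}-D_K=F^\top(P_K-P_{K_*})F$ has at most $k$ positive eigenvalues. Each is at most $1$, because $D_{K_*}\preceq I$. Therefore
$$0\le e(r)-e(k)\le\operatorname{Tr}\big(Q(D_{K_*}-D_K)\big)\le k+2r-r\rho^{-2}\operatorname{Tr}(\bar QD_K).\tag{7}$$

Set $\mu=6r/(s+1)\ge3$. If $k>r+s$, then $k+2r<\mu(k-r)$. Hence $e(k)+\mu k$ attains its minimum over $k\ge r$ at some $k\le r+s$. Fix this $k$ and any optimal $K$.

By (7), $\operatorname{Tr}(\bar QD_K)\le4\rho^2$. Moreover, $e(k)-e(k+j)\le\mu j$ for all $j\ge0$, and $Q\succeq H$. So every invariant $K'\supset K$ satisfies
$$\|(P_{K'}-P_K)FH^{1/2}\|_F^2\le\mu(\dim K'-\dim K).\tag{8}$$

By Lemma 2.2, it remains to find $U$, independent of $K$, for which (8) implies
$$\|(I-P_K)F\|^2\lesssim\mu q^5.\tag{9}$$
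On $V^\perp$ we have $F=E$, and $H$ is block diagonal with respect to $V\oplus V^\perp$. We may therefore restrict all inputs to $V$ and assume $V\ne\{0\}$. From now on,
$$I\preceq H\preceq2rI,\qquad\operatorname{Tr}H\le2r,\qquad\|E\|_F^2\le r.$$

### Step 2: Time-frequency coefficients

Let $\omega(x)=(1-e^{-x})^q$. For $L\in\{1,2,4,\dots\}$, define
$$w_L(t)=\omega\Big(\frac t{4L}\Big)-\omega\Big(\frac t{8L}\Big)\quad(t\ge0),$$
and set $w_L(t)=0$ for $t<0$. With $\alpha=e^{-1/(8L)}$, the binomial formula gives
$$w_L(t)=\sum_{i=1}^{2q}c_i\alpha^{it}\quad(t\ge0),\qquad\sum_i|c_i|\le2^{q+1}\lesssim r.\tag{10}$$
For $t\ge0$, we also have $0\le w_L(t)\le\min\{1,(t/4L)^q,qe^{-t/(8L)}\}$ and $\sum_Lw_L(t)\le1$. In particular, $\|w_L\|_2^2\le\|w_L\|_1\lesssim qL$.

Since $0\le\omega'\le1$, the first differences of $w_L$ are $O(1/L)$. Their absolute sum is at most $2$, so their squared sum is $O(1/L)$. Put $b_L(\xi)=|\sum_tw_L(t)\xi^t|$. Applying Cauchy–Schwarz separately on $|1-\xi|\le1/L$ and on its complement gives the second of the bounds
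$$\|b_L\|_\infty\lesssim qL,\qquad\|b_L\|_1\lesssim\sqrt q.\tag{11}$$

For a sequence $X$ and an index $\iota=(L,\zeta)$ with $\zeta\in\mathbb T$, define
$$X[\iota]=L^{-1/2}\sum_tw_L(t)\zeta^tX_t,\qquad\int(\cdot)\,d\iota=\sum_LL\int_{\mathbb T}(\cdot)\,d\zeta.$$

If $t\ge4q$, choose $L$ with $\ln(2q)\le t/(4L)<2\ln(2q)$. Then $\omega(t/4L)\ge1/2$ and $\omega(t/32L)\le\exp(-q(2q)^{-1/4})\le1/e$. Thus $w_L(t)+w_{2L}(t)+w_{4L}(t)\ge1/2-1/e$. Parseval's identity now yields
$$\sum_{t\ge4q}|X_tv|^2\lesssim\int|X[\iota]v|^2d\iota\le\sum_{t\ge0}|X_tv|^2.\tag{12}$$

### Step 3: Few coefficient directions are significant

Take a minimal realization $G_t=C_0A_0^tB_0$, of order at most $r$, with $A_0A_0^*+B_0B_0^*=I$. After a complex unitary change of basis, $A_0$ is lower triangular, with diagonal entries $\lambda_l$ of nondecreasing modulus. Put $\Phi_t=A_0^tB_0$, so that $\sum_t\Phi_t\Phi_t^*=I$. Define
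$$h(\iota)=\log\det\big(I+2r^2\Phi[\iota]^*\Phi[\iota]\big).$$
We claim that
$$\int h\,d\iota\lesssim rq^3.\tag{13}$$

*Each row is active at few scales.* Let $\kappa_l=1-|\lambda_l|^2$. Let $\epsilon_{l,L}$ be the energy of row $l$ of $\Phi_t$ over $L\le t<2L$. The energy of this row over $t\ge L$ is $|e_l^*A_0^L|^2$, where $e_l$ is a coordinate vector. This quantity is nonincreasing in $L$ and lies between $|\lambda_l|^{2L}$ and $1$. Hence $\epsilon_{l,L}\le\min\{1,2L\kappa_l\}$.

For large $L$ we argue as in [9]. Let $A_l$ be the leading $l\times l$ block of $A_0$, and let $R=(I-\zeta A_l)^{-1}$. Then
$$R+R^*-I=R^*(I-A_l^*A_l)R\succeq0.$$
Since $R$ is triangular, $|R_{ij}|^2\le4|R_{ii}||R_{jj}|$ for $i>j$. Thus $\|R\|_F^2\le2r\sum_i|R_{ii}|^2$. Using $\int|R_{ii}|^2d\zeta=1/\kappa_i\le1/\kappa_l$, we obtain
$$L|e_l^*A_0^L|^2\le\sum_t\|A_l^t\|_F^2=\int\|R\|_F^2d\zeta\le2r^2/\kappa_l.$$
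So $\epsilon_{l,L}\le\min\{1,2L\kappa_l,2r^2/(L\kappa_l)\}$.

Only $O(q)$ dyadic $L$ satisfy $r^{-4}\le L\kappa_l\le r^6$, and outside this range the bounds decay geometrically. Hence, for each absolute constant $c'$,
$$\sum_L\log(1+c'r^4\epsilon_{l,L})\lesssim q^2.\tag{14}$$

*One scale.* Put $\Psi_t=w_L(t)\Phi_t$, extended by zero to $t<0$. Form the block matrix $T=(\Psi_{t+j})$, with rows $t\in\mathbb Z$ and columns $0\le j<L$. Then $T^*T$ is the compression of multiplication by $\Psi(\xi)^*\Psi(\xi)$ to $L$ consecutive Fourier modes. Jensen's inequality, applied to each eigenvector of this compression, gives Szegő's bound
$$L\int h(L,\zeta)\,d\zeta\le\log\det\Big(I+\frac{2r^2}LT^*T\Big).\tag{15}$$
The function $X\mapsto\log\det(I+X)$ is monotone and subadditive on positive semidefinite matrices, and it is at most $\operatorname{Tr}X$. We may therefore treat groups of rows separately.

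The rows $t<L$ contribute at most $2r^2\sum_{t<2L}w_L(t)^2\|\Phi_t\|_F^2$. We have $\sum_{L>t/2}w_L(t)^2\le2\cdot4^{-q}$ and $\sum_t\|\Phi_t\|_F^2\le r$. So these contributions sum to $O(r)$ over all scales.

For $t\ge L$, (10) gives
$$\Psi_{t+j}=\sum_{i=1}^{2q}\big(c_i\alpha^{it}A_0^{t-L}\big)\big(\alpha^{ij}\Phi_{L+j}\big).$$
This factors the remaining rows of $T$ as a product of two matrices. The left factor has squared norm at most $\sum_ic_i^2/(1-\alpha^2)\lesssim r^2L$. The scalar row $(i,l)$ of the right factor has squared norm at most $\epsilon_{l,L}$. These rows therefore contribute at most $2q\sum_l\log(1+c'r^4\epsilon_{l,L})$ to (15). Summing with (14) proves (13).

### Step 4: An embedding estimate

For a scalar or matrix function $f$ on $\mathbb T$, define
$$\mathcal Af(L,\zeta)=L^{-1/2}\int b_L(\zeta\bar\xi)f(\xi)\,d\xi.$$
We claim that every scalar $f\ge0$ in $L^2(\mathbb T)$ satisfies
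$$\int\min\{1,h\}\,(\mathcal Af)^2\,d\iota\lesssim q^5\|f\|_2^2.\tag{16}$$

Assume $\|f\|_2=1$. At scale $L$, split $f$ into three parts, according to whether its value is at most $\sqrt L/r$, greater than $r\sqrt L$, or in between.

The large part has $L^1$ norm at most $1/(r\sqrt L)$. By (11), $\mathcal A$ maps both the small and the large part to functions bounded by $O(q/r)$. By (13), these contribute $O(q^5)$.

By Young's inequality, the middle part $f_L$ contributes $O(q\|f_L\|_2^2)$ at scale $L$. Each $\xi$ lies in the middle range for only $O(q)$ scales. This proves (16).

### Step 5: Choice of the covariance

For $U\in\mathcal U$, put $f(\xi)=1+\|E(\xi)H^{1/2}\|_F$, so that $\|f\|_2^2\lesssim r$. Define
$$\Xi_\iota=r\,\Phi[\iota]^*\Phi[\iota],\qquad Z_\iota=(H^{-1}+\Xi_\iota)^{-1}\Xi_\iota,$$
$$M_\iota=Z_\iota^*H^{-1}Z_\iota+(I-Z_\iota)^*\Xi_\iota(I-Z_\iota),$$
$$N_\iota=\mathcal Af(\iota)\;Z_\iota^*\,\mathcal A\big(E(\cdot)^*E(\cdot)/f\big)(\iota)\,Z_\iota.$$

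Let $\Xi'=H^{1/2}\Xi_\iota H^{1/2}$ and $Z'=(I+\Xi')^{-1}\Xi'$. Direct multiplication gives
$$H^{-1/2}Z_\iota H^{1/2}=Z',\qquad H^{1/2}M_\iota H^{1/2}=Z'.$$
Moreover, $0\preceq Z'\preceq I$ and $\operatorname{Tr}Z'\le\log\det(I+\Xi')\le h(\iota)$, because $H\preceq2rI$. It follows that
$$\operatorname{Tr}(HM_\iota)\le h(\iota),\qquad\operatorname{Tr}(HN_\iota)\le\min\{1,h(\iota)\}\,(\mathcal Af(\iota))^2.\tag{17}$$
By (13) and (16), the positive semidefinite matrix
$$M(U)=\operatorname{Re}\int(q^2M_\iota+N_\iota)\,d\iota$$
satisfies $\operatorname{Tr}(HM(U))\lesssim rq^5$.

The integrand is continuous in $U$. Replacing $f$ in (17) by $1+\sqrt{2r}\|E(\xi)\|_F$ gives an integrable majorant independent of $U$. Hence $M$ is continuous.

Apply Brouwer's theorem to the map that sends $U$ to the Euclidean projection of $U+M(U)$ onto $\mathcal U$. At a fixed point, $\operatorname{Tr}(U'M(U))\le\operatorname{Tr}(UM(U))$ for all $U'\in\mathcal U$. Taking $U'=rvv^\top$ gives
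$$v^\top M(U)v\lesssim q^5\qquad(v\in V,\ |v|=1).\tag{18}$$
Fix this $U$. Its construction does not involve $K$.

### Step 6: The residual

Take $W$ from Lemma 2.3(b) for $K$. For $X\in\{F,G,E\}$, put $\tilde X_t=W^\top(S^\top)^tX$ for $t\ge0$. Then
$$\sum_t|\tilde X_tv|^2=|(I-P_K)Xv|^2.$$

*Bound for $\tilde F$.* The isometry $\Theta x=\sum_tS^tWx_t$ commutes with $S$ and has range $K^\perp$. If $K_1$ is invariant, then so is $K\oplus\Theta K_1$, because its orthogonal complement is $\Theta K_1^\perp$. Hence (8) gives
$$\|P_{K_1}\tilde FH^{1/2}\|_F^2\le\mu\dim K_1.$$
A real impulse at time $t$ lies in an invariant space of dimension $t+1$. Therefore $\|\tilde F_t\|^2\le\mu(t+1)$.

For a complex unit vector $y$, the sequence $L^{-1/2}w_L(t)\bar\zeta^{\,t}y$ has squared norm $O(q)$. By (10), it lies in the complexification of an invariant space of dimension at most $4q$. Thus, for all complex $x$,
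$$|\tilde F[\iota]x|^2\lesssim\mu q^2\,x^*H^{-1}x.\tag{19}$$

*Bound for $\tilde G$.* Since $G_{t+j}=C_0A_0^j\Phi_t$, we have $\tilde G_t=C_1\Phi_t$ for a constant matrix $C_1$, with $\|C_1\|_F=\|(I-P_K)G\|_F$. Applying (8) to $K+K_*$ gives
$$\|(I-P_K)F\|_F^2\le\mu r+\|E\|_F^2\le2\mu r.$$
So $\|C_1\|_F^2\le6\mu r$, and
$$|\tilde G[\iota]x|^2\le6\mu\,x^*\Xi_\iota x.\tag{20}$$

*Bound for $\tilde E$.* The matrices $\tilde E_t$ are the Fourier coefficients of nonnegative index of $W(\xi)^*E(\xi)$. Since $W(\xi)$ is unitary, $|\tilde E[\iota]x|\le\mathcal A(|E(\cdot)x|)(\iota)$. Cauchy–Schwarz with the weight $f$ gives
$$|\tilde E[\iota]Z_\iota v|^2\le v^*N_\iota v.\tag{21}$$

Now let $v\in V$ be a real unit vector, and decompose
$$\tilde F[\iota]v=\tilde F[\iota]Z_\iota v+\tilde G[\iota](I-Z_\iota)v-\tilde E[\iota]Z_\iota v+\tilde E[\iota]v.$$
By (19)–(21), the first three terms have integrated squared norm $\lesssim\mu\,v^\top M(U)v$. By (12), that of the last term is at most $|Ev|^2\le1$. The times $t<4q$ carry energy $O(\mu q^2)$. Using (12) and (18), we obtain
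$$|(I-P_K)Fv|^2\lesssim\mu q^2+\mu\,v^\top M(U)v\lesssim\mu q^5.$$
This is (9). Finally,
$$J(D_K)\le2\operatorname{Tr}(\bar QD_K)+2\rho^2\|D_K\|\lesssim\mu q^5\gamma_r.\qquad∎$$

## Appendix IV: Proof of Theorem 4.1

Here $F_t=I$ for $t=m-1$, and $F_t=0$ otherwise. If $W_t$ denotes the blocks of $W$, Lemma 2.3(b) gives
$$D_K=\sum_{t<m}W_tW_t^\top.\tag{22}$$

(a) Let $g(z)=\sum_{t<m}(m-t)z^t$. Since $(1-z)g(z)=m-\sum_{t=1}^mz^t$ and $g(1)\ne0$, the polynomial $g$ has no zeros in the closed unit disc. Therefore $\beta(z)=z^{m-1}g(1/z)/g(z)$ is a real Blaschke product of degree $m-1$. The choice $W(z)=\beta(z)I$ corresponds to an invariant space of dimension $m(m-1)$.

Modulo $z^m$, the numerator of $\beta$ equals $(1-z)^{-2}$, and $g$ equals $(m-(m+1)z)(1-z)^{-2}$. Hence the Taylor coefficients of $\beta$ are $\beta_t=m^{-1}(1+1/m)^t$ for $t<m$. By (22),
$$D_K=\frac{(1+1/m)^{2m}-1}{2m+1}\,I\preceq\frac{3.2}m\,I.$$

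(b) Discarding the channel along a lowest eigenvector of $Q$ gives a model of order $r$ with cost $\lambda_{\min}(Q)$. The model under consideration therefore has $\operatorname{Tr}D\le1+\varepsilon$. Choose $K$ as in Lemma 2.3(a), so that $D_K\preceq D$.

Let $S_m$ be the $m\times m$ shift matrix, and put $T=\sum_{t<m}S_m^t\otimes W_t$. Then $TT^\top$ is the compression of $I-P_K$ to sequences supported on $t<m$. This space has dimension $m^2$ and meets $K^\perp$ in dimension at least $m$. So $T$ has at least $m$ singular values equal to $1$. Consequently,
$$m\le\|T\|_F^2=m\operatorname{Tr}D_K-\sum_{t<m}t\|W_t\|_F^2,$$
which gives $\sum_{t<m}t\|W_t\|_F^2\le m\varepsilon$.

For an integer $L\ge1$, split $T=T_1+T_2$ into the terms with $t<L$ and those with $t\ge L$. Cauchy–Schwarz and (22) give $\|T_1\|^2\le L\|D\|$. Also, $\|T_2\|_F^2\le m^2\varepsilon/L$. Weyl's inequality for the $m$-th singular value yields
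$$1\le\sqrt{L\|D\|}+\sqrt{m\varepsilon/L}.$$

Taking $L=\lfloor4m\varepsilon\rfloor+1$ proves $\|D\|\ge1/(4+16m\varepsilon)$. For $\varepsilon=0$, the choice $L=1$ gives $\|D\|\ge1\ge\operatorname{Tr}D$, so $D$ is a rank-one projection. The final assertion follows from (a), (b) and (1). ∎
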